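# Bottleneck Modular Circulation: A Tight 3-Approximation for Each Fixed Modulus λ ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasler and Mount introduced circulations with demands modulo $\lambda$ in order to minimize the total delay of a periodic traffic-light schedule. We ask how well the delay of every individual edge can be controlled. Given a target value and a weight for each edge of an arbitrary network, the objective is to find an integer flow that meets the modular demands and minimizes the largest weighted deviation from the targets. For every fixed $\lambda\ge3$ we give a polynomial time 3-approximation, and we show that any smaller factor is NP-hard, even on planar networks. When $\lambda$ is part of the input, the optimal value can still be estimated within a factor of 3 in polynomial time, and a flow can be constructed within a factor of 5. Deviations in both directions are essential: if flows must be nonnegative, minimizing the largest flow is NP-hard to approximate within a factor of $\lfloor\lambda/2\rfloor$.

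**Keywords:** Network flows and circulations, Traffic management, Approximation algorithms, Hardness of approximation

## 1 Introduction

Ordinary circulation problems come with lower and upper bounds on the edges. The modular circulation problem of Dasler and Mount [4] has no such bounds, so a solution of small total cost may put a large flow on an edge that cannot bear it. In this paper we study what can be achieved when the bounds are restored.

Let $G=(V,E)$ be a directed multigraph with $n$ vertices and $m$ edges, let $\lambda\ge2$ be an integer, and let $d:V\to\mathbb Z$ be the *demands*. For $f:E\to\mathbb R$, write $\partial f(v)=f_{\rm in}(v)-f_{\rm out}(v)$. A *circulation with $\lambda$-modular demands*, or *$\lambda$-CMD*, is a function $f:E\to\mathbb Z$ such that
$$\partial f(v)\equiv d(v)\pmod\lambda\qquad\text{for all }v\in V.$$
In [4] the values are reduced to $\{0,\dots,\lambda-1\}$. We allow any integer representative.

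A *window* for an edge $e$ is an interval $[a(e),b(e)]$ with integer endpoints, and its *length* is $\ell(e)=b(e)-a(e)$. The *tripled window* is $[a(e)-\ell(e),\,b(e)+\ell(e)]$. In the associated optimization problem, *bottleneck $\lambda$-CMD*, each edge has a rational *target* $t(e)$ and a positive integer weight $wt(e)$. We seek a $\lambda$-CMD that minimizes
$$\max_{e\in E}\ wt(e)\,|f(e)-t(e)|.$$
We assume that some $\lambda$-CMD exists, which is easily tested [4, Lemma 2], and denote the minimum by OPT. All numbers are written in binary. Our main results are:

- For fixed $\lambda$, a polynomial time algorithm either finds a $\lambda$-CMD in the tripled windows or correctly reports that the original windows contain none. This gives a 3-approximation for bottleneck $\lambda$-CMD (see Section 6).
- For every fixed $\lambda\ge3$, any factor below 3 is NP-hard, even on planar graphs (see Section 5).
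- When $\lambda$ is part of the input, OPT can be estimated within a factor of 3 in polynomial time. A flow can be constructed within a factor of 5. For fixed $\varepsilon>0$, it can also be constructed within a factor of $3+\varepsilon$, up to one additional unit on each edge (see Section 6).

Two gaps remain. Our construction with factor exactly 3 has a running time whose exponent depends on $\lambda$. Also, the matching lower bound uses windows of length one. For arbitrarily long windows we prove a lower bound of $3/2$.

The $\lambda$-CMDs form a coset of a lattice, so this is a closest vector problem in a weighted $\ell_\infty$ norm. For general lattices, no constant factor is possible unless P = NP [5]. For our lattices, a factor of $\lambda$ is easy: fix the edges whose windows contain a single integer, solve the remaining congruences, and choose the representatives nearest the targets. We know of no earlier guarantee independent of $\lambda$. Related objectives that sum over the edges are studied in [1,3,4].

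The closest earlier work concerns flows in highly connected graphs. Thomassen [19] and Lovász, Thomassen, Wu and Zhang [13] showed that large edge connectivity allows all modular demands to be met with two consecutive flow values. For zero demands, [13] also has a version that constrains only the odd cuts. Recently Jafari [9], building on a method of Alon, Bucić and Davies, proved that windows of common length $L$ admit all demands summing to zero whenever $L$ times the fractional spanning-tree packing number is at least $\lambda$ [9, Theorem 12]. His paper gives no polynomial time construction.

These results are sufficient conditions, whereas an approximation algorithm must compete with the optimum on every graph. We show that the cuts of total window length below $\lambda$ define an ordinary flow problem, and that tripling the windows removes every other obstruction. Jafari's least-squares argument is one ingredient of the proof.

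Section 2 explains the traffic application, and Section 3 defines the relaxation. Section 4 solves the case in which small cuts carry no net demand. Sections 5 and 6 contain the hardness results and the algorithm.

## 2 Application to Traffic Management

Consider a connected plane road network whose lights have period $\lambda$. A schedule assigns an offset $\phi_i\in\mathbb Z_\lambda$ to each intersection. If segment $ij$ has integer travel time $\tau_{ij}$, a platoon meets the next green light by taking an extra time
$$f(ij)\equiv\phi_j-\phi_i-\tau_{ij}\pmod\lambda .$$
A vector of delays arises from a schedule exactly when the signed sum of $\tau+f$ around each face vanishes modulo $\lambda$. Thus the possible delay vectors are the $\lambda$-CMDs of the directed dual graph, outer face included, where the demand of a face is its signed travel time [4].

Dasler and Mount point out that a long delay on a short segment can back traffic up into the preceding intersection. They exclude this by assuming that every segment takes at least one period to traverse. Windows let us drop that assumption. The upper end $b(e)$ expresses how much delay a segment can hold, and a negative lower end $a(e)$ expresses how much time a vehicle can make up on it.

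For fixed $\lambda$, our algorithm has two readings. If some schedule changes each travel time by at most 5%, it finds one that changes each by at most 15%. If delays must lie in $[0,3k(e)]$, and some schedule keeps them in the middle thirds $[k(e),2k(e)]$, it finds a schedule that violates no bound.

Finding offsets subject to windows is the periodic event scheduling problem of Serafini and Ukovich [18], so our results apply to its planar instances. Some restriction on the road network is needed. For odd $\lambda$, it is NP-hard to distinguish graphs homomorphic to the $\lambda$-cycle from graphs that are not 3-colorable [10]. The former have offsets whose differences, taken modulo $\lambda$, all lie within $1/2$ of $\lambda/2$. The latter have none whose differences all lie within $\lambda/6$ of $\lambda/2$, since $\lfloor3\phi_i/\lambda\rfloor$ would then be a proper coloring. Our results on circulations, in contrast, hold for all graphs.

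## 3 Preliminaries

For real numbers, $x\equiv y$ means $x-y\in\lambda\mathbb Z$. Functions are extended to sets by summation. For $S\subseteq V$, let $E[S]$ be the set of edges with both ends in $S$, and let $\delta S$ be the set of edges with exactly one end in $S$. We use standard facts on flows, Gomory–Hu trees, submodular minimization and the spanning-tree polytope [17]. One of them is used repeatedly.

**Flow rounding.** If $\partial f$ is integral, then the values of $f$ can be rounded, each to its floor or ceiling, without changing $\partial f$. For rational $f$ this takes polynomial time.

Given capacities $u\ge0$ and a threshold $\Lambda>0$, call $S\subseteq V$ *light* if $u(\delta S)<\Lambda$. In particular, $V$ is light. Two vertices belong to the same *class* if no light set separates them.

**Lemma 1.** *In polynomial time one can compute the classes and, for each class $C$, a light set $S_C$, such that the indicator vectors of the classes and those of the sets $S_C$ are integer combinations of one another. Consequently, a function $r:V\to\mathbb R$ satisfies $r(S)\equiv0$ for all light sets if and only if $r(C)\equiv0$ for all classes.*

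*Proof.* Root a Gomory–Hu tree of the underlying undirected graph, allowing tree edges of weight zero. The classes are the components that remain after deleting the tree edges of weight below $\Lambda$. Let $S_C$ consist of the top vertex of $C$ and all its descendants in the whole tree. This set is light. It is the disjoint union of $C$ and the sets $S_{C'}$ of the classes immediately below $C$, which proves the first assertion. The second follows because every light set is a union of classes. ∎

Now take $u=\ell$ and $\Lambda=\lambda$, and call the resulting light sets *narrow*. Define the relaxation
$$P=\{f\in\mathbb R^E:\ a\le f\le b,\ \ \partial f(S)\equiv d(S)\text{ for every narrow }S\}.$$
Every $\lambda$-CMD in the windows belongs to $P$. In the planar case, these constraints are dual to a special case of Odijk's cycle inequalities [16].

**Lemma 2.** *In polynomial time one can either determine that $P$ is empty, or find an integer point of $P$ together with integers $D(C)$ such that*
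$$P=\{f:\ a\le f\le b,\ \ \partial f(C)=D(C)\text{ for every class }C\}.$$

*Proof.* As $f$ ranges over the windows, $\partial f(S_C)$ ranges over an interval of length $\ell(\delta S_C)<\lambda$. This interval contains at most one number congruent to $d(S_C)$. If it contains none, then $P$ is empty. Otherwise the congruence for $S_C$ is an equation with an integer right-hand side.

By Lemma 1, these equations imply all the other congruences, and they are equivalent to equations of the stated form. The result is an ordinary flow problem with integer data on the graph obtained by contracting each class. ∎

## 4 Routing Demands That Vanish on Small Cuts

In this section we show that a modular demand can be routed whenever it vanishes on all cuts of capacity below $\lambda$. The flow bounds here are symmetric about zero, so edge directions serve only to fix signs.

### 4.1 Fractional Spanning Trees

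The first lemma is an algorithmic form of the least-squares argument in [9, Appendix A], with a loss of $1+\varepsilon$. We choose conductances by repeatedly lowering them, an idea from Asadpour et al. [2]. The additional work is to show that the effective resistances stay polynomially bounded, so that local search ends quickly.

**Lemma 3.** *Let $H$ be a graph with $m\ge1$ edges, and let $y$ be a rational point of its spanning-tree polytope. Let $r$ be an integer demand with $r(V(H))\equiv0$, and let $0<\varepsilon\le1$ be rational. A real flow $g$ satisfying*
$$\partial g\equiv r,\qquad |g(e)|\le(1+\varepsilon)\,\lambda\,y(e)/2$$
*can be computed in time $(N/\varepsilon)^{O(1/\varepsilon)}$, where $N$ is the input length.*

*Proof.* Put $\eta=\varepsilon/10$. Delete the edges with $y(e)<\eta/m$, giving them zero flow, and put $x_e=y(e)/(1-\eta)$ on the others. The vector $y$ gives the marginals of a random spanning tree, and this tree avoids the deleted edges with probability at least $1-\eta$. Conditioning on that event gives a random spanning tree $T$ of the remaining graph with
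$$\Pr[e\in T]\le x_e,\qquad \eta/m\le x_e\le 10/9 .$$

Let $\chi_v$ be the unit vector of vertex $v$, and put $\beta_e=\chi_w-\chi_v$ for $e=(v,w)$. For conductances $0<\gamma_e\le1$, let $L=\sum_e\gamma_e\beta_e\beta_e^{\mathsf T}$. On vectors with coordinate sum zero, use the inner product $\langle s,s'\rangle=s^{\mathsf T}L^+s'$, where $L^+$ is the pseudoinverse. Then
$$\sum_e\gamma_e\langle s,\beta_e\rangle\,\beta_e=s.\tag{1}$$
Write $R_e=\|\beta_e\|^2$ for the effective resistance across $e$, and put $p_e=\gamma_eR_e$. We use three standard facts [14]. Effective resistance satisfies the triangle inequality. It does not decrease when a conductance is lowered. Finally, $1/m\le R_e\le1/\gamma_e$.

*Choosing the conductances.* Start with all $\gamma_e=1$. While some edge has $p_e>(1+\eta)^2x_e$, divide its conductance by $1+\eta$. Let $F$ be the set of edges lowered so far. Because resistances never decrease, at all times
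$$p_e\ge(1+\eta)x_e\qquad(e\in F).\tag{2}$$

We claim that at all times, for every $z>0$,
$$\sum_e\gamma_e\max(R_e-4z,0)\ \le\ \sum_e x_e\min(1,R_e/z).\tag{3}$$
Root $T$, and let $h(v)$ be the depth of $v$ when each edge $e$ has length $R_e$. Choose $\theta$ uniformly in $[0,z)$. Mark the root, and mark each other vertex $v$ for which the interval $(h(\operatorname{parent}(v)),h(v)]$ meets $\theta+z\mathbb Z$. The expected number of marked nonroot vertices is at most the right side of (3). Fix $T$ and $\theta$ for which this bound holds.

Let $U$ be the span of the differences $\chi_v-\chi_w$ of marked vertices. Its dimension is at most the right side of (3). Every vertex is within tree distance $z$, and hence within effective resistance $z$, of a marked vertex. So each $\beta_e$ is within distance $2\sqrt z$ of $U$, and its orthogonal projection $\Pi\beta_e$ onto $U$ satisfies $\|\Pi\beta_e\|^2\ge\max(R_e-4z,0)$. Applying (1) to an orthonormal basis of $U$ gives $\sum_e\gamma_e\|\Pi\beta_e\|^2=\dim U$. This proves (3).

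Set $\alpha=\eta/10$. Multiply (3) by $z^{\alpha-1}$ and integrate over $z>0$ to obtain
$$\frac{4^{-\alpha}}{\alpha(1+\alpha)}\sum_ep_eR_e^\alpha\ \le\ \frac1{\alpha(1-\alpha)}\sum_ex_eR_e^\alpha .$$
Here $4^\alpha(1+\alpha)/(1-\alpha)\le1+\eta/2$. Using (2), and the fact that $R_e\le1$ outside $F$, we get
$$\frac\eta2\sum_{e\in F}x_eR_e^\alpha\ \le\ \Big(1+\frac\eta2\Big)\sum_{e\notin F}x_e\ \le\ 2m .$$
Since $x_e\ge\eta/m$, every edge satisfies
$$R_e\le B:=(2m/\eta)^{20/\eta}.$$
For $e\in F$, it follows that $\gamma_e=p_e/R_e\ge\eta/(mB)$. Thus each edge is lowered $O(\eta^{-2}\log(m/\eta))$ times. At termination, $p_e\le(1+\eta)^2x_e$ for all $e$.

*Choosing the representative.* Choose $s\equiv r$ with coordinate sum zero and with all but one coordinate in $[0,\lambda)$. Any two vertices are within effective resistance $mB$, so $\|s\|^2\le m^3\lambda^2B$.

While some edge satisfies $|\langle s,\beta_e\rangle|>(1+\eta)\lambda R_e/2$, replace $s$ by the shorter of $s\pm\lambda\beta_e$. This preserves $s\equiv r$ and decreases $\|s\|^2$ by
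$$2\lambda|\langle s,\beta_e\rangle|-\lambda^2R_e>\eta\lambda^2/m .$$
Hence there are at most $m^4B/\eta$ steps.

Finally, set $g(e)=\gamma_e\langle s,\beta_e\rangle$. By (1), $\partial g=s\equiv r$, and
$$|g(e)|\le\frac{(1+\eta)\lambda p_e}{2}\le\frac{(1+\eta)^3}{1-\eta}\cdot\frac{\lambda y(e)}2\le(1+\varepsilon)\frac{\lambda y(e)}2 .$$
All computations are rational, on numbers whose length is polynomial in $N$ and $1/\varepsilon$. ∎

### 4.2 Arbitrary Graphs

We pass to arbitrary graphs by splitting and contraction, two standard operations in the theory of modular flows (see, for example, [13]). *Splitting off* a pair of edges $wv,vw'$ replaces them by the edge $ww'$. We use the following theorem of Lovász [12]: in a multigraph with even degrees, all edges at any given vertex can be split off in pairs without changing the edge connectivity between any two other vertices. Such a splitting can be found in polynomial time even when the multiplicities are written in binary [8].

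**Theorem 1.** *Let $G$ have rational capacities $u\ge0$ and rational demands $r$, and let $0\le\varepsilon\le1$ be rational. Suppose that*
$$r(S)\equiv0\quad\text{for every }S\subseteq V\text{ with }u(\delta S)<(1+\varepsilon)\lambda .$$
*Then there is a real flow $g$ with $|g|\le u$ and $\partial g\equiv r$. If $\varepsilon>0$, it can be computed in time $(N/\varepsilon)^{O(1/\varepsilon)}$, where $N$ is the input length.*

*Proof.* First let $\varepsilon>0$. After multiplying $u$, $r$ and $\lambda$ by a common integer, we may assume that they are integral and that every degree $u(\delta\{v\})$ is even. Both reductions below preserve these properties. We discard loops and merge parallel edges as they arise, and we divide the flow on a merged edge in proportion to capacity. Put $\Lambda=(1+\varepsilon)\lambda$.

We use induction on $n$. If $n=1$, then $r(V)\equiv0$ and the zero flow works.

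*Case 1: some vertex $v$ has degree below $\Lambda$.* Then $\{v\}$ is a class and $r(v)\equiv0$. Split off $v$ completely and delete it. The other classes are unchanged, so by Lemma 1 the smaller graph satisfies the hypothesis. Solve it, and send the flow of each new edge along the corresponding path through $v$. This respects the capacities and gives net flow zero at $v$.

*Case 2: all degrees are at least $\Lambda$.* Call $X\subseteq V$ *dense* if $|X|\ge2$ and $u(E[X])\ge\Lambda(|X|-1)/2$. Since $u(E)\ge\Lambda n/2$, the set $V$ is dense. Let $X$ be an inclusion-minimal dense set, and define on $E[X]$
$$y(e)=\frac{(|X|-1)\,u(e)}{u(E[X])}\le\frac{2u(e)}\Lambda .$$
Then $y(E[X])=|X|-1$. By minimality, $y(E[Y])\le|Y|-1$ for every nonempty $Y\subsetneq X$. So $y$ belongs to the spanning-tree polytope of the subgraph induced by $X$.

Contract $X$, summing its demands. Every cut of the resulting graph is a cut of $G$, so the hypothesis persists. Induction gives a flow on $E\setminus E[X]$ that meets all demands outside $X$. The demand left unmet on $X$ sums to zero modulo $\lambda$. Lemma 3 routes it inside $X$, with at most $(1+\varepsilon)\lambda y(e)/2\le u(e)$ on each edge.

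To find $X$, note that $\Lambda(|Y|-1)/2-u(E[Y])$ is submodular in $Y$. Minimizing it over the sets containing each given pair of vertices finds a dense subset of any set that has one. Starting from $X=V$, replace $X$ by a dense subset of some $X\setminus\{v\}$ for as long as possible. There are fewer than $n$ reductions, and flow rounding after each one keeps all flows integral. This proves the time bound.

For $\varepsilon=0$, apply the result to the capacities $(1+\varepsilon')u$ with parameter $\varepsilon'$, and let $\varepsilon'\to0$. The flows are bounded and the condition $\partial g\equiv r$ is closed, so any limit point works. ∎

The threshold $\lambda$ cannot be lowered. On a directed $n$-cycle with $r(v)=\lambda/n$, the flow values are $n$ equally spaced residues. Some edge therefore carries at least $\lambda/2-\lambda/(2n)$ in absolute value, while every nontrivial cut has at least two edges.

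## 5 Hardness of Approximation

In this section we prove three lower bounds. The first matches our algorithm. The second shows that windows must be widened on both sides. The third shows that hardness persists when time is finely discretized.

**Theorem 2.** *For each fixed $\lambda$ in the stated range, it is NP-hard to distinguish the following cases, even on planar graphs.*

(i) *For $\lambda\ge3$: there is a $\lambda$-CMD with values in $\{0,1\}$, or there is none.*

(ii) *For $\lambda\ge3$: there is a $\lambda$-CMD with values in $\{0,1\}$, or there is none with values in $\{0,\dots,\lfloor\lambda/2\rfloor\}$.*

(iii) *For $\lambda=6k$ with $k$ a positive integer: there is a $\lambda$-CMD with $|f|\le k$, or there is not even a real flow with $\partial f\equiv d$ and $|f|<3k/2$.*

*In particular, for every fixed $\lambda\ge3$, bottleneck $\lambda$-CMD is NP-hard to approximate within any factor below 3.*

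The last assertion follows from (i) by taking unit weights and targets $1/2$, since OPT is then either $1/2$ or at least $3/2$. For odd $\lambda$, part (i) also follows by duality from the known hardness of mapping planar graphs to odd cycles [7]. We give one reduction for all $\lambda$.

### 5.1 Windows of Length One

We reduce from planar 3-dimensional matching, which is NP-hard when each element lies in two or three triples [6]. The elements have three types, and each triple contains one element of each type. The question is whether some set of triples covers each element exactly once.

Create a vertex of demand 0 for each triple. Create one vertex of demand 1 for each element of the first two types, and $\lambda-2$ such vertices for each element of the third type. (Clause vertices are replicated in a similar way in [4].) Direct an edge from each triple to all $\lambda$ vertices that represent its elements.

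Starting from the planar drawing, place the copies of an element in a small disk and draw their edges side by side outside it. All crossings then lie within the disks. Replace each crossing by a vertex of demand 0 with two incoming and two outgoing edges.

An exact cover gives a $\lambda$-CMD: send one unit along each edge out of a chosen triple, straight through the crossings.

Conversely, consider a $\lambda$-CMD with values in $\{0,1\}$. The $\lambda$ edges out of a triple all carry the same value. Call the triple chosen if this value is 1. A crossing vertex has net flow in $[-2,2]$, hence exactly 0. An element vertex has net flow in $[0,3]$, hence exactly 1. So each element of the first two types is covered once. Each disk receives exactly $\lambda-2$ units, and each chosen triple containing its element supplies $\lambda-2$. So that element is also covered once. This proves (i).

For (ii), replace each edge $(v,w)$ of this instance by edges $(v,x)$ and $(w,x)$, where $x$ is a new vertex of demand 1, and decrease $d(w)$ by 1. If both new values lie in $\{0,\dots,\lfloor\lambda/2\rfloor\}$, their sum lies in $[0,\lambda]$ and must equal 1. The values are therefore $j$ and $1-j$ for some $j\in\{0,1\}$. This pair simulates the value $j$ on the original edge, which proves (ii).

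### 5.2 Long Windows

For (iii), we reduce from planar positive 1-in-3-SAT with exactly three occurrences of each variable [15]. Measure flow in units of $k$, so that the modulus is 6. Edge directions are arbitrary.

Each variable is a vertex of demand 3. Each clause has three *ports* of demand 3 and two *hubs* of demand 1. Each port is adjacent to its variable and to both hubs. Draw each clause gadget in a small disk, and replace crossings by vertices of degree four and demand 0.

Given a satisfying assignment, let each true variable emit one unit along each of its edges, and let each of its ports receive one unit along each of its edges. Reverse these directions for false variables. Each hub receives two units and emits one, so all demands are met.

Conversely, suppose a real flow meets the demands with absolute value below $3/2$ on every edge. The degree bounds force net flow $\pm3$ at variables and ports, 1 at hubs, and 0 at crossings. A variable and one of its ports together have four boundary edges. Their combined net flow is thus below 6 in absolute value, so their signs are opposite.

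Call a variable true if its ports have net flow $+3$. A clause gadget with $j$ true variables has net flow
$$3j-3(3-j)+2=6j-7.$$
It has three boundary edges, so $|6j-7|<9/2$, and hence $j=1$. This completes the proof of Theorem 2. ∎

## 6 Approximation Algorithm

The algorithm takes a point $\bar f$ of the relaxation $P$ and routes the remaining demand $r=d-\partial\bar f$ by Theorem 1. We first fix each loop and each edge with $\ell(e)=0$ at the value $a(e)$, adjust the demands, and delete these edges. We then treat the weak components separately. So we may assume that $G$ is connected and $\ell\ge1$.

**Lemma 4.** *If $P$ is nonempty, then the tripled windows contain a $\lambda$-CMD. Moreover, for fixed rational $0<\varepsilon\le1$, a $\lambda$-CMD with*
$$a-\lceil(1+\varepsilon)\ell\rceil\ \le\ f\ \le\ b+\lceil(1+\varepsilon)\ell\rceil$$
*can then be computed in polynomial time, with $\lambda$ part of the input.*

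*Proof.* Take $\bar f\in P$ from Lemma 2. Then $r(S)\equiv0$ for every narrow set $S$. So the hypothesis of Theorem 1 holds for $u=(1+\varepsilon)\ell$, for every rational $\varepsilon\in[0,1]$. The resulting flow $g$ satisfies $\partial(\bar f+g)\equiv d$, and in particular this net flow is integral. Apply flow rounding to $\bar f+g$. The two assertions are the cases $\varepsilon=0$ and $\varepsilon>0$. ∎

When $\ell(e)=1$, any positive $\varepsilon$ costs a whole unit in this rounding. To construct a flow in the tripled windows, we must obtain the slack for Theorem 1 from inside the original windows. Only the cuts of total length exactly $\lambda$ need it.

Suppose $\ell(\delta S)=\lambda$. A *pattern* $\pi$ for $S$ assigns to each $e\in\delta S$ one endpoint of its window. The pattern is *bad* if its net flow into $S$ is not congruent to $d(S)$. Let $P'$ be the set of $f\in P$ such that
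$$\sum_{e\in\delta S}|f(e)-\pi(e)|\ge1\tag{4}$$
for every such $S$ and every bad pattern $\pi$. Each inequality is linear within the windows, because $\pi(e)$ is an endpoint. These inequalities are related to the flip inequalities of periodic timetabling (see [11]).

A $\lambda$-CMD is integral and differs from every bad pattern. So every $\lambda$-CMD in the windows belongs to $P'$.

**Lemma 5.** *In time $(\lambda N)^{O(\lambda^2)}$, where $N$ is the input length, one can either determine that $P'$ is empty or compute a $\lambda$-CMD in the tripled windows.*

*Proof.* A cut of total length $\lambda$ has at most $\lambda$ edges. Since $G$ is connected, these edges determine $S$ up to complementation. So we can list all inequalities (4) in time $N^{O(\lambda)}$. By Lemma 2 and linear programming, we either find that $P'$ is empty or obtain a rational point $f'\in P'$.

Apply flow rounding to $\lambda f'$ in the graph with the classes contracted, retaining loops, and divide the result by $\lambda$. By Lemma 2, this gives $\bar f\in P$ whose values are multiples of $1/\lambda$ and satisfy
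$$|\bar f(e)-f'(e)|<1/\lambda .$$
Define
$$\sigma(e)=\min\{\bar f(e)-a(e),\ b(e)-\bar f(e)\},\qquad u=\ell+\sigma,\qquad r=d-\partial\bar f .$$

We verify the hypothesis of Theorem 1 with $\varepsilon=1/\lambda^2$. Suppose $u(\delta S)<\lambda+1/\lambda$. If $S$ is narrow, then $r(S)\equiv0$ because $\bar f\in P$. Otherwise $\ell(\delta S)=\lambda$. Each $\sigma(e)$ is a nonnegative multiple of $1/\lambda$, so $\sigma$ vanishes on $\delta S$. Thus $\bar f$ restricts to a pattern for $S$. Since $\delta S$ has at most $\lambda$ edges,
$$\sum_{e\in\delta S}|f'(e)-\bar f(e)|<1 .$$
By (4), this pattern is not bad, and again $r(S)\equiv0$.

Theorem 1 now computes $g$ with $\partial g\equiv r$ and $|g|\le\ell+\sigma$. By the definition of $\sigma$,
$$a-\ell\ \le\ \bar f+g\ \le\ b+\ell .$$
These bounds are integers, so flow rounding preserves them. ∎

It remains to choose windows for the bottleneck problem. For a trial value $\rho\ge0$, set
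$$a(e)=\lceil t(e)-\rho/wt(e)\rceil,\qquad b(e)=\lfloor t(e)+\rho/wt(e)\rfloor .$$
Reject $\rho$ if a window is empty or if the relaxation in use, $P$ or $P'$, is empty. Otherwise accept it. Rejection implies $\mathrm{OPT}>\rho$.

Let $Q$ be a common denominator of the targets. Then OPT is a multiple of $1/Q$ between $0$ and $\lambda\max_e wt(e)$. Perform binary search on these multiples, keeping a rejected lower value (initially $-1/Q$) and an accepted upper value. The search ends with an accepted value $\rho\le\mathrm{OPT}$.

For this value, $\ell(e)\le2\rho/wt(e)$. Every point of the tripled window therefore lies within $3\rho/wt(e)$ of the target. Every point of the larger window in Lemma 4 lies within $(3+2\varepsilon)\rho/wt(e)+1$ of the target, and within $5\rho/wt(e)$ when $\varepsilon=1$. Combining Lemmas 2, 4 and 5, and rescaling $\varepsilon$, we obtain our main result.

**Theorem 3.** *For bottleneck $\lambda$-CMD on arbitrary directed graphs, each of the following can be computed in deterministic polynomial time.*

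(i) *For every fixed $\lambda\ge2$, a $\lambda$-CMD of value at most $3\cdot\mathrm{OPT}$.*

(ii) *With $\lambda$ part of the input, a number $\rho$ with $\rho\le\mathrm{OPT}\le3\rho$, and a $\lambda$-CMD of value at most $5\cdot\mathrm{OPT}$.*

(iii) *With $\lambda$ part of the input and $\varepsilon>0$ fixed, a $\lambda$-CMD such that $|f(e)-t(e)|\le(3+\varepsilon)\,\mathrm{OPT}/wt(e)+1$ for every edge $e$.*

*By Theorem 2, unless P = NP, the factor 3 in (i) and (ii) cannot be reduced for any $\lambda\ge3$.*

## References

1. A. Apte, S. Chakrabarti, A. Gu, S. P. Jordan, O. Parekh, R. Shaydulin, J. Watkins, N. Yosri, and A. Zalcman. Cycle codes and decoded quantum interferometry. arXiv:2609.40036, 2026.
2. A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Oper. Res.*, 65:1043–1061, 2017.
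3. K. Chandrasekaran, S. Liu, and R. Ravi. Minimum cost nowhere-zero flows and cut-balanced orientations. arXiv:2504.18767, 2025.
4. P. Dasler and D. M. Mount. Modular circulation and applications to traffic management. In *Proc. WADS*, 2017. Journal version in *Algorithmica*, doi:10.1007/s00453-018-0491-9.
5. I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. *Theoret. Comput. Sci.*, 285:55–71, 2002.
6. M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *J. Algorithms*, 7:174–184, 1986.
7. L. Esperet, M. Montassier, P. Ochem, and A. Pinlou. A complexity dichotomy for the coloring of sparse graphs. *J. Graph Theory*, 73:85–102, 2013.
8. A. Frank. Augmenting graphs to meet edge-connectivity requirements. *SIAM J. Discrete Math.*, 5:25–53, 1992.
9. A. Jafari. The modular Nash–Williams theorem. arXiv:2610.07034, 2026.
10. A. Krokhin and J. Opršal. The complexity of 3-colouring $H$-colourable graphs. In *Proc. FOCS*, 2019.
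11. N. Lindner and B. Masing. On the split closure of the periodic timetabling polytope. arXiv:2306.02746, 2023.
12. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28:129–138, 1976.
13. L. M. Lovász, C. Thomassen, Y. Wu, and C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. *J. Combin. Theory Ser. B*, 103:587–598, 2013.
14. R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
15. C. Moore and J. M. Robson. Hard tiling problems with simple tiles. *Discrete Comput. Geom.*, 26:573–590, 2001.
16. M. A. Odijk. A constraint generation algorithm for the construction of periodic railway timetables. *Transportation Res. B*, 30:455–464, 1996.
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
18. P. Serafini and W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM J. Discrete Math.*, 2:550–581, 1989.
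19. C. Thomassen. The weak 3-flow conjecture and the weak circular flow conjecture. *J. Combin. Theory Ser. B*, 102:521–529, 2012.
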